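# A Short Proof of the Quadratic Partition Function Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Jebara and Choromanska bound the log-partition function of a log-linear model by a quadratic that is assembled in one pass over the configurations. Their proof uses a matrix change of variables to reach a multivariate inequality established in an earlier paper. This article proves the same theorem, with the same parameters, without either ingredient. The curvature accumulated during the pass is non-negative, so it can be factored out before the next term is added. What remains is the classical logistic bound in one variable, which is proved here from the sign of a first derivative.

## 1 Introduction

Fitting a log-linear model or a conditional random field [1] means optimizing an objective that contains a partition function. Majorization methods replace this function with a tractable upper bound, as in iterative scaling [2] and the quadratic bounds for logistic models [3, 4]. Jebara and Choromanska [5] gave a quadratic bound for any finite number of configurations whose curvature adapts to the current parameter. Semistochastic [6] and stochastic [7] methods were later built on it. Both take the bound from [5], whose proof is the only earlier one we know. That proof rests in turn on an inequality of Jebara [8] for the function $\log(\exp(\frac12\|\mathbf u\|^2)+\gamma)$ on $\mathbb R^d$.

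This article shows that no multivariate analysis is needed. We keep the term-by-term induction of [5] and the scalar bound of Jaakkola and Jordan [4]. Our contribution is to connect the two by the observation that

$$z e^{q}+\alpha e^{t}\;\le\; e^{q}\,(z+\alpha e^{t})\qquad\text{whenever } q,\alpha\ge 0 .$$

This step looks wasteful, but it reproduces the parameters of [5] exactly.

Section 2 contains the theorem and its complete proof, which relies on no cited result. Section 3 recovers two auxiliary lemmas of [5] as consequences, and Section 4 closes with a discussion.

## 2 Partition Function Bound

Let $\Omega$ be a set of $n$ configurations, listed in any order, with weights $h(y)\ge0$ and features $\mathbf f(y)\in\mathbb R^d$. The partition function is

$$Z(\boldsymbol\theta)=\sum_{y\in\Omega}h(y)\exp(\boldsymbol\theta^\top\mathbf f(y)).$$

Define the even, non-negative function

$$c(x)=\frac{\tanh(x/2)}{2x},$$

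with the limiting values $c(0)=\frac14$ and $c(\pm\infty)=0$. Algorithm 1 is the procedure of [5] in this notation.

---

**Algorithm 1** ComputeBound [5]

**Input:** an expansion point $\tilde{\boldsymbol\theta}$ and the functions $\mathbf f,h$.

Start from $z\to0^+$, $\boldsymbol\mu=\mathbf 0$, $\boldsymbol\Sigma=z\mathbf I$. For each $y\in\Omega$, compute

$$\alpha=h(y)e^{\tilde{\boldsymbol\theta}^\top\mathbf f(y)},\qquad \mathbf l=\mathbf f(y)-\boldsymbol\mu,\qquad \beta=c\big(\log\tfrac{\alpha}{z}\big),\qquad p=\tfrac{\alpha}{z+\alpha},$$

and then update

$$\boldsymbol\Sigma\leftarrow\boldsymbol\Sigma+\beta\,\mathbf l\mathbf l^\top,\qquad \boldsymbol\mu\leftarrow\boldsymbol\mu+p\,\mathbf l,\qquad z\leftarrow z+\alpha .$$

**Output:** $z,\boldsymbol\mu,\boldsymbol\Sigma$.

---

**Theorem 1 (Jebara and Choromanska [5])** *For all $\boldsymbol\theta,\tilde{\boldsymbol\theta}\in\mathbb R^d$, all $\mathbf f:\Omega\to\mathbb R^d$ and all $h:\Omega\to[0,\infty)$, the output of Algorithm 1 satisfies*

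$$Z(\boldsymbol\theta)\le z\exp\Big(\tfrac12(\boldsymbol\theta-\tilde{\boldsymbol\theta})^\top\boldsymbol\Sigma(\boldsymbol\theta-\tilde{\boldsymbol\theta})+(\boldsymbol\theta-\tilde{\boldsymbol\theta})^\top\boldsymbol\mu\Big).$$

**Proof of Theorem 1** Discard the configurations with $h(y)=0$, since they affect neither side. If none remain, both sides are zero. Otherwise, in the limit $z\to0^+$, the first update gives $(z,\boldsymbol\mu,\boldsymbol\Sigma)=(\alpha,\mathbf f(y),\mathbf 0)$. The later updates are continuous for $z>0$, so the algorithm proceeds from this state.

Put $\boldsymbol\lambda=\boldsymbol\theta-\tilde{\boldsymbol\theta}$, and let $S$ be the sum of the terms of $Z(\boldsymbol\theta)$ processed so far. We show that after every update

$$S\le z\,e^{q+\boldsymbol\lambda^\top\boldsymbol\mu}\qquad\text{and}\qquad q:=\tfrac12\boldsymbol\lambda^\top\boldsymbol\Sigma\boldsymbol\lambda\ge0. \tag{1}$$

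Both relations are equalities after the first update. Assume (1), take the next $y$, and set $t=\boldsymbol\lambda^\top\mathbf l$. The new term of $Z(\boldsymbol\theta)$ is $\alpha e^{\boldsymbol\lambda^\top\mathbf f(y)}=\alpha e^{\boldsymbol\lambda^\top\boldsymbol\mu+t}$. Using both parts of (1), and then Lemma 1 below,

$$
\begin{aligned}
S+\alpha e^{\boldsymbol\lambda^\top\boldsymbol\mu+t}
&\le e^{q+\boldsymbol\lambda^\top\boldsymbol\mu}\,(z+\alpha e^{t})\\
&\le (z+\alpha)\exp\Big(\big(q+\tfrac12\beta t^2\big)+\big(\boldsymbol\lambda^\top\boldsymbol\mu+pt\big)\Big).
\end{aligned}\tag{2}
$$

The update adds $\alpha$ to $z$, adds $\frac12\beta t^2\ge0$ to $q$, and adds $pt$ to $\boldsymbol\lambda^\top\boldsymbol\mu$. Hence (1) is preserved. After the last update, $S=Z(\boldsymbol\theta)$. ∎

**Lemma 1 (Jaakkola and Jordan [4])** *Let $z,\alpha>0$, $p=\alpha/(z+\alpha)$ and $\beta=c(\log(\alpha/z))$. For every $t\in\mathbb R$,*

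$$z+\alpha e^t\le(z+\alpha)\exp\big(pt+\tfrac12\beta t^2\big).$$

**Proof of Lemma 1** Let $s=\log(\alpha/z)$. The even function $g(x)=\log\cosh(x/2)-\frac12\beta x^2$ has derivative

$$g'(x)=x\,\big(c(x)-c(s)\big).$$

Since $\tanh$ is concave on $[0,\infty)$ and vanishes at $0$, the ratio $c$ is non-increasing there. So $g$ rises on $[0,|s|]$ and falls on $[|s|,\infty)$, and by evenness $s$ is a global maximizer. The inequality $g(s+t)\le g(s)$ gives

$$\frac{z+\alpha e^t}{z+\alpha}=e^{t/2}\,\frac{\cosh\frac{s+t}{2}}{\cosh\frac s2}\le\exp\Big(\big(\tfrac12+\beta s\big)t+\tfrac12\beta t^2\Big).$$

Finally, $\frac12+\beta s=\frac12\big(1+\tanh\frac s2\big)=\frac{e^s}{1+e^s}=p$. ∎

The proof sketch in [5] also begins with the two-term bound of [4]. The difficulty comes with the third term, because the running bound is by then an exponentiated quadratic. The formal proof in [5] completes the square using $\boldsymbol\Sigma^{1/2}$ and $\boldsymbol\Sigma^{-1/2}$, invokes the inequality of [8], chooses its contact point, and transforms back. The first line of (2) replaces all of this with a direct return to the two-term case. It also allows $\boldsymbol\Sigma$ to be singular. The only analytic ingredient left is Lemma 1, which is itself the case $n=2$, $d=1$ of the theorem with features $0$ and $1$.

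Neither Lemma 1 nor the idea of its proof is new. The argument is a first-derivative form of the concavity in $x^2$ used in [4]. See [9, 10] for this technique and for the optimality of $\beta$. Read as a bound on a Bernoulli moment generating function, the lemma is the Kearns–Saul inequality [11, 12]. Bouchard [13] also reduces a sum of exponentials to the scalar bound, but he first bounds the sum by a product and arrives at a different quadratic.

## 3 Log-Quadratic Terms and Graphical Models

On a junction tree, each summand already carries curvature inherited from the child cliques. The same factoring handles such sums.

**Corollary 1** *Let $z,\boldsymbol\mu,\boldsymbol\Sigma$ be the output of Algorithm 1 for weights $\alpha_i\ge0$, features $\mathbf f_i$ and $\tilde{\boldsymbol\theta}=\mathbf 0$. Let $\mathbf A_1,\dots,\mathbf A_n,\mathbf M$ be symmetric matrices with $\mathbf A_i\preceq\mathbf M$ for all $i$. For every $\boldsymbol\lambda\in\mathbb R^d$,*

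$$\sum_{i=1}^n\alpha_i\exp\big(\tfrac12\boldsymbol\lambda^\top\mathbf A_i\boldsymbol\lambda+\boldsymbol\lambda^\top\mathbf f_i\big)\le z\exp\big(\tfrac12\boldsymbol\lambda^\top(\mathbf M+\boldsymbol\Sigma)\boldsymbol\lambda+\boldsymbol\lambda^\top\boldsymbol\mu\big).$$

**Proof of Corollary 1** The left side is at most $e^{\frac12\boldsymbol\lambda^\top\mathbf M\boldsymbol\lambda}\sum_i\alpha_ie^{\boldsymbol\lambda^\top\mathbf f_i}$. Apply Theorem 1 to this sum. ∎

When all $\mathbf A_i\succeq\mathbf 0$, one may take $\mathbf M=\sum_i\mathbf A_i$. This gives the clique update called Lemma A in the supplement of [5], where its proof is omitted.

The inequality of [8] is another special case. Given $\mathbf u,\mathbf v\in\mathbb R^d$ and $\gamma\ge0$, take $\boldsymbol\lambda=\mathbf u-\mathbf v$ and $\mathbf M=\mathbf I$. Use two terms, with $(\alpha_i,\mathbf f_i,\mathbf A_i)$ equal to $(\gamma,\mathbf 0,\mathbf 0)$ and $(e^{\|\mathbf v\|^2/2},\mathbf v,\mathbf I)$. Taking logarithms in Corollary 1 yields

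$$\log\big(e^{\|\mathbf u\|^2/2}+\gamma\big)\le\log\big(e^{\|\mathbf v\|^2/2}+\gamma\big)+\frac{\mathbf v^\top\boldsymbol\lambda}{1+\gamma e^{-\|\mathbf v\|^2/2}}+\tfrac12\boldsymbol\lambda^\top\big(\mathbf I+\Gamma\mathbf v\mathbf v^\top\big)\boldsymbol\lambda,$$

where $\Gamma=c\big(\log\gamma-\frac12\|\mathbf v\|^2\big)$. This is the lemma that the original proof imports.

## 4 Discussion

The quadratic partition function bound follows from its two-term scalar case and the fact that $e^q\ge1$ for $q\ge0$. The argument covers every dimension, every ordering of the configurations and all non-negative weights. Since $z$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$ are unchanged, it can replace the original proof wherever the theorem is used.
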